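\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{span}

\begin{document}

\title[Nonlinear iterations and data-generated projections]{Oracle Inequalities for Nonlinear Iterative Methods and Data-Generated Projections in Linear Inverse Problems}
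\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a linear inverse problem with $n$ observations and independent sub-Gaussian errors of known variance $\sigma^2$. Conjugate gradients and related methods compute their coefficients from the data, so the usual trace formula for the stochastic error does not apply to them. We prove a version of this formula that holds uniformly over any polynomially parametrized family of matrices. The matrices need not be bounded, symmetric or commuting, and the error bound does not depend on $n$. For nested discretizations we obtain an oracle inequality in the reconstruction norm, with leading constant one, against the best level, iteration index and coefficients for the realized noise. The price of $k$ steps is of order $\sigma^2k\log k$ times the squared stability constant of the level, apart from a logarithmic term for the choice of level. For general multistep iterations this order is optimal. For complex Gaussian errors, an explicit estimator of the mean comes within $2\sigma^2d$ of the best noise-dependent linear combination of any $d$ affine estimators.
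\end{abstract}

\maketitle

\section{Introduction}

In tomography, geophysics and deconvolution, the object of interest is seen only through a smoothing operator and at finitely many points. We write such an experiment as
\begin{equation}\label{model}
y=Af+\eps\in\R^n ,
\end{equation}
where $f$ belongs to a Hilbert space $F$ and the errors are independent with variance $\sigma^2$. Two devices are commonly combined to recover $f$. The equation is projected onto a subspace $Y_m$ of the data space, and $k$ steps of an iterative method are applied to the projected equation. Both $m$ and $k$ have to be chosen from the data.

For estimators that are linear in $y$, this choice rests on the identity
\begin{equation}\label{stein}
\E\ip{My}{\eps}=\sigma^2\tr M ,
\end{equation}
valid for a fixed matrix $M$. Ferm\'{\i}n and Lude\~na \cite{FL} proposed a trace penalty for the choice of $k$. They point to the choice of $Y_m$ as an important problem, but keep $m$ fixed. They also state their bounds for nonlinear multistep processes, whose coefficients are functions of $y$; the variance is then computed as if these coefficients were deterministic. This raises the question studied here. What remains of \eqref{stein}, and of model selection, when the matrix depends on the data through a number of scalars about which nothing is assumed?

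For deterministic families there is a large theory; see Birg\'e and Massart \cite{BM} for subspaces, Kneip \cite{Kneip} for ordered smoothers, and \cite{CGPT,LL,ADP,BHR} for inverse problems. Bellec \cite{Bellec} aggregates finitely many affine estimators with leading constant one, with a remainder that depends on their operator norms. Peng \cite{Peng} studies optimal aggregation rates for such families. The failure of trace formulas after tuning is examined in \cite{TR}, and for partial least squares in \cite{KS}. Bellec and Tan \cite{BT} estimate the risk along a fixed number of iterations under random Gaussian design. The closest result for \eqref{model} is that of Hucker and Rei\ss\ \cite{HR} on conjugate gradients. Their sequential rule attains, up to a constant factor and a remainder $\sigma^2\sqrt n$, the minimum of an upper bound for the prediction error, and it gives minimax rates over a range of smoothness. As they note, this is not an oracle inequality for the error itself.

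We show that \eqref{stein} survives if the $r$ largest singular values are left out of the trace. Write $\Tr_r$ for this trimmed trace. Let $M_\theta$ be a polynomial in $d$ real parameters, of degree at most $D$ in each, and let the errors be sub-Gaussian. Then, for $r$ of order $d\log(edD)$ and with high probability,
\begin{equation}\label{intro1}
|\ip{M_\theta y}{\eps}-\sigma^2\Tr_rM_\theta|\le3\sigma\sqrt r\,|M_\theta y|\qquad\text{for all }\theta\in\R^d .
\end{equation}
Neither $n$ nor any norm of $M_\theta$ appears. Hence $\theta$ may be produced by any algorithm, however unstable.

A first consequence concerns the projection $P$ onto a space spanned by $d$ affine functions of the data, such as a Krylov space. The projected noise $P\eps$ can have mean square $n\sigma^2$ even for $d=1$. Nevertheless $PAf$ can be estimated with mean square error $C\sigma^2d\log(ed)$, almost as for a fixed subspace. For complex Gaussian errors we give an explicit estimator with error at most $2\sigma^2d$, while $\sigma^2d$ is a minimax lower bound. It is a James--Stein estimator for an arbitrary linear space of matrices.

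The second consequence is the joint choice of projection and iteration. Let the $Y_m$ be nested, let $\kappa_m$ be the stability constant of level $m$, and let $\cK_{m,k}(y)$ be the $k$th Krylov space at that level. We construct an estimator such that, for every $f$,
\begin{equation}\label{intro2}
\E\|\hat f-f\|^2\le\E\inf_{m,k\ge1}\Big\{\dist^2(f,\cK_{m,k}(y))+C\sigma^2\kappa_m^2\big(k\log(ek)+\ell_m\big)\Big\}+C\sigma^2\kappa_1^2 ,
\end{equation}
where $\ell_m=\log(m\kappa_m/\kappa_1)$. There is no assumption on $A$ or on its relation to the spaces $Y_m$. A bound of the same form holds for multistep processes with non-commuting steps, and there the order $k\log k$ cannot be improved. To our knowledge, oracle inequalities of this kind were not known even for conjugate gradients.

Our errors are sub-Gaussian, which is stronger than the moment condition in \cite{FL}. Our rules compare candidates and are not sequential. The remainder is useful when $k\log k$ is small compared with $\dim Y_m$; we check that Krylov spaces reach the usual rates within this range. We do not know whether the logarithm is needed for linear spaces of matrices with real errors.

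Section 2 fixes the assumptions and notation. Section 3 proves \eqref{intro1} and the results on data-generated projections. Section 4 contains the general oracle inequality and shows that it fails without nesting. Section 5 treats iterative methods and gives the matching lower bound.

\section{Preliminaries}

\subsection{Formulation of the problem and basic assumptions}
The operator $A:F\to\R^n$ is known, linear and bounded; it includes the evaluation at the design points. The errors are independent and satisfy
\[
\E\eps_i=0,\qquad\E\eps_i^2=\sigma^2,\qquad\E\exp\big(\eps_i^2/(b\sigma)^2\big)\le2 ,
\]
with $\sigma$ and $b$ known. Unless otherwise stated, $C,C_0,C_1$ are constants depending only on $b$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $F$ and for operator norms, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. To work with the empirical norm, as in \cite{FL}, replace $\sigma^2$ by $\sigma^2/n$.

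Put $\xi=\eps/\sigma$. For a fixed matrix $B$, a fixed vector $u$ and $x>0$, each of the inequalities
\begin{equation}\label{HW}
|\xi^tB\xi-\tr B|\le C(\|B\|_2\sqrt x+\|B\|x),\qquad|\ip u\xi|\le C|u|\sqrt x
\end{equation}
holds with probability at least $1-2e^{-x}$. The first is the Hanson--Wright inequality \cite{RV} and the second is the usual sub-Gaussian tail bound.

\subsection{Projection methods}
Let $Y_1\subset Y_2\subset\cdots\subset\R^n$ be fixed subspaces. Put $A_m=\Pi_{Y_m}A$ and $F_m=A^*Y_m$, assume $F_1\ne\{0\}$, and let $\Pi_m$ be the orthogonal projector onto $F_m$. Let $W=(A^\dagger)^*$, where $\dagger$ denotes the Moore--Penrose inverse. For $h$ in the range of $A^*$, the vector $Wh$ is the shortest solution of $A^*w=h$. Hence
\begin{equation}\label{dual}
\ip h{A^\dagger z-f}=\ip{Wh}{z-Af}\qquad(z\in\R^n).
\end{equation}
The stability constant of level $m$ is
\[
\kappa_m=\sup\{|Wh|:h\in F_m,\ \|h\|\le1\}.
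\]
It is nondecreasing in $m$. Moreover $\|A\|^{-1}\le\kappa_m\le\|A_m^\dagger\|$, because $(A_m^\dagger)^*h$ also solves $A^*w=h$ when $h\in F_m$.

\subsection{Singular value decomposition}
For each square matrix fix a singular value decomposition $M=\sum_is_iu_iv_i^t$ with $s_1\ge s_2\ge\cdots$. The \emph{trimmed trace} is
\[
\Tr_rM=\sum_{i>r}s_i\ip{u_i}{v_i}.
\]
Our bounds hold for every choice of the decomposition.

For a possibly rectangular matrix $N$ with singular values $s_i$, put
\[
S_N=(I+NN^t)^{-1},\qquad\df(N)=\tr(I-S_N)=\sum_i\frac{s_i^2}{1+s_i^2}.
\]
The orthogonal projector onto the graph $\{(x,Nx)\}$ is
\begin{equation}\label{graph}
G_N=\begin{pmatrix}I-N^tS_NN&N^tS_N\\ S_NN&I-S_N\end{pmatrix}.
\end{equation}
The matrices $I-S_N$, $N^tS_NN$ and $S_NN$ have operator norm at most one and squared Hilbert--Schmidt norm at most $\df(N)$. The first two have trace $\df(N)$.

\subsection{Families of affine maps}
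We identify the map $y\mapsto My+a$ with the pair $(M,a)$. For a set $\cM$ of such maps we write $\cM(y)=\{My+a:(M,a)\in\cM\}$. Sets are measured by their Hilbert function.

\begin{defn}
Let $d\ge1$ and $H\ge0$. A nonempty subset $\cM$ of a finite-dimensional real vector space has \emph{size} $(d,H)$ if, for every integer $l\ge0$, the restrictions to $\cM$ of the polynomials of degree at most $l$ form a space of dimension at most $e^H(l+1)^d$. We then say that $\cM$ has \emph{complexity}
\[
\Delta=H+d\log(ed).
\]
\end{defn}

\begin{lem}\label{size}
\begin{enumerate}
\item[(i)] The image of $\R^d$ under a polynomial map of degree at most $D\ge1$ in each variable has size $(d,d\log D)$. In particular, the span of $d$ elements has size $(d,0)$.
\item[(ii)] Size is inherited by subsets and affine images, and sizes add under Cartesian products. A union of $K$ sets of size $(d,H)$ has size $(d,H+\log K)$.
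\item[(iii)] If a set of pairs $(u,v)$ has size $(d,H)$, the set of all $(su,s'v)$ with $s,s'\in\R$ has size $(d+2,H)$.
\end{enumerate}
\end{lem}

\begin{proof}
In (i), a polynomial of degree $l$ pulls back to one of degree at most $lD$ in each variable, and $(lD+1)^d\le D^d(l+1)^d$. In (ii), restriction and affine substitution do not raise degrees. On a product the space of polynomials lies in the tensor product of the two spaces, and on a union it embeds in their direct sum. In (iii), a polynomial of degree $l$ in $(su,s'v)$ is a sum of terms $s^is'^jp(u,v)$ with $i,j,\deg p\le l$.
\end{proof}

\section{Regularization methods that depend on the data}

In this section $y=g+\eps$ with an arbitrary fixed $g\in\R^n$. The following theorem is the basis of all our upper bounds for real errors.

\begin{thm}\label{trace}
Let $\cM$ be a set of affine maps of $\R^n$ with complexity $\Delta$, and let $x\ge0$. With probability at least $1-e^{-x}$,
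\begin{equation}\label{main}
|\ip{My+a}{\eps}-\sigma^2\Tr_rM|\le3\sigma\sqrt r\,|My+a|
\end{equation}
for all $(M,a)\in\cM$ and all integers $r\ge C_0(\Delta+x)$.
\end{thm}

\begin{rem}
The statement is false for the full trace, whatever the constant on the right. For $n=1$, the family $y\mapsto\theta_1y+\theta_2$ contains a map with trace one that vanishes at the observed $y$.
\end{rem}

An unbounded family has no finite net. We use nets for the graphs instead. The next lemma combines Pl\"ucker coordinates with a rank argument for tensor powers of the kind used in \cite{Alon}. Covering bounds for polynomial images are classical \cite{YC}. The point here is that the effective degree of $N\mapsto G_N$ is $\df(N)$ and not the order of the matrix.

\begin{lem}\label{entropy}
Let $\varrho\ge1$ and $0<\eta\le1$. Let $N_1,\dots,N_K$ belong to a set of rectangular matrices of size $(d,H)$. If $\df(N_i)\le\varrho$ and $\|G_{N_i}-G_{N_j}\|_2\ge\eta$ for $i\ne j$, then
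\[
\log K\le2H+2d\log(33\,d\varrho/\eta^2).
\]
\end{lem}

\begin{proof}
We may assume $K\ge3$. Let $\Psi(N)$ be the vector of the minors of $N$ of all orders, the empty minor being $1$, and let $\psi(N)=\Psi(N)/|\Psi(N)|$. The Cauchy--Binet formula gives $\ip{\Psi(N)}{\Psi(N')}=\det(I+N^tN')$. The matrix $U_N=\binom IN(I+N^tN)^{-1/2}$ is an isometry onto the graph of $N$. If $c_i\in[0,1]$ are the singular values of $U_N^tU_{N'}$, then $\|G_N-G_{N'}\|_2^2=2\sum(1-c_i^2)$ and
\[
|\ip{\psi(N)}{\psi(N')}|=|\det U_N^tU_{N'}|=\prod c_i\le\exp\big(-\tfrac14\|G_N-G_{N'}\|_2^2\big).
\]
Put $q=\lceil4\eta^{-2}\log K\rceil$ and $e_i=\psi(N_i)^{\otimes q}$. Distinct $e_i$ have inner product at most $1/K$ in absolute value. Their Gram matrix, and therefore $\sum e_ie_i^t$, has norm at most $2$.

The sum of the squared minors of order $j$ is the $j$th elementary symmetric function of the squared singular values. Thus, if a coordinate of $\psi(N)$ is drawn with probability equal to its square, its order is distributed as a sum of independent Bernoulli variables with means $s_i^2/(1+s_i^2)$. The mean order is $\df(N)$. By Markov's inequality, at least half of the squared norm of $e_i$ lies on the coordinates of total order at most $l=\lfloor2q\varrho\rfloor$.

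Let $T$ be the projector onto these coordinates and $V=\vect\{Te_i\}$. The coordinates of $T\Psi(N)^{\otimes q}$ are polynomials in $N$ of degree at most $l$, so $\dim V\le e^H(l+1)^d$. Since $\Pi_Ve_i=Te_i$,
\[
K/2\le\sum_i|\Pi_Ve_i|^2\le2\dim V\le2e^H\big(11\varrho\eta^{-2}\log K\big)^d .
\]
Take logarithms and use $d\log\log K\le d\log(2d/e)+\frac12\log K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trace}]
Dividing $y$, $g$ and $a$ by $\sigma$, we may assume $\sigma=1$. Let $\cM$ have size $(d,H)$. Fix $r\ge C_0(\Delta+x)$ and put $\varrho=r/2$.

\emph{Step 1: a uniform event.} Consider all $N=sM$ and $u=s(Mg+a)$ with $(M,a)\in\cM$, $s>0$ and $\df(N)\le\varrho$. Write $S=S_N$ and $\beta=(u^tSu)^{1/2}$. We claim that for some $\gamma=\gamma(b)>0$, with probability at least $1-20e^{-\gamma\varrho}$, all these pairs satisfy
\begin{align}
|\xi^tB\xi-\tr B|&\le\varrho/8&&\text{for }B=I-S,\ N^tSN,\ SN,\label{quad}\\
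|\ip v\xi|&\le\beta\sqrt\varrho/8&&\text{for }v=Su,\ N^tSu.\label{lin}
\end{align}

The three matrices are, up to sign and an additive constant, blocks of $G_N$. For the vectors we may assume $u\ne0$. Put $\bar u=u/\beta$, and let $N'=[N,\bar u]$ be $N$ with one more column. Then
\[
S_{N'}=S-\tfrac12S\bar u\bar u^tS,\qquad S_{N'}\bar u=\tfrac12S\bar u,\qquad|S\bar u|^2+|N^tS\bar u|^2=1 .
\]
So $\df(N')\le\varrho+1$, and by \eqref{graph} the vectors $\frac12S\bar u$ and $-\frac12N^tS\bar u$ are parts of one column of $G_{N'}$. By Lemma \ref{size}, the matrices $N$ and the matrices $N'$ form sets of size $(d+2,H)$.

Let $\mathcal U$ be any of the five sets formed by $I-S$, $N^tSN$, $SN$, $S\bar u$ or $N^tS\bar u$. Lemma \ref{entropy} shows that $\mathcal U$ contains $2^{-i}$-nets $\mathcal U_i$, $i\ge0$, in the Hilbert--Schmidt or Euclidean norm, with
\[
\log\#\mathcal U_i\le(i+1)\Gamma,\qquad\Gamma=C\big(H+d\log(ed\varrho)\big)\ge1 .
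\]
Since $d\log\varrho\le d\log d+\sqrt{d\varrho}$, we have $\Gamma\le\gamma\varrho$ once $C_0$ is large in terms of $\gamma$.

Every element of $\mathcal U$ is an element of $\mathcal U_0$ plus a series of increments. The $i$th increment has norm at most $3\cdot2^{-i}$ and takes at most $e^{2(i+1)\Gamma}$ values. Apply \eqref{HW} at level $3(i+1)\gamma\varrho$ to the elements of $\mathcal U_0$ (for $i=0$) and to the $i$th increments. The total probability of failure is at most $10\sum_{i\ge0}e^{-(i+1)\gamma\varrho}\le20e^{-\gamma\varrho}$. Otherwise, summing the series bounds the left side of \eqref{quad} by $C(\sqrt\gamma+\gamma)\varrho$, and that of \eqref{lin} by $C\beta\sqrt{\gamma\varrho}$. A small $\gamma$ proves the claim.

For large $C_0$, the sum of $20e^{-\gamma r/2}$ over $r\ge C_0(\Delta+x)$ is at most $e^{-x}$. It remains to deduce \eqref{main} from \eqref{quad} and \eqref{lin}.

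\emph{Step 2: $\rank M>\varrho$.} Choose $s$ with $\df(N)=\varrho$, and put $w=s(My+a)=N\xi+u$. Then
\begin{equation}\label{lower}
|w|^2\ge w^tSw\ge\tfrac78\varrho-\tfrac14\beta\sqrt\varrho+\beta^2\ge\tfrac34(\varrho+\beta^2).
\end{equation}
Next write
\[
\ip w\xi=\ip w{(I-S)\xi}+\xi^tSN\xi+\ip{Su}\xi .
\]
As $|(I-S)\xi|^2\le\xi^t(I-S)\xi\le2\varrho$, we obtain
\[
|\ip w\xi-\tr SN|\le\sqrt{2\varrho}\,|w|+\varrho/8+\beta\sqrt\varrho/8 .
\]
The singular values of $N$ satisfy $s_i\le1$ for $i>r$, because $\df(N)=r/2$. Hence
\[
|\tr SN-s\Tr_rM|\le\sum_{i\le r}\frac{s_i}{1+s_i^2}+\sum_{i>r}\frac{s_i^3}{1+s_i^2}\le2\varrho .
\]
With \eqref{lower} this gives
\[
|\ip w\xi-s\Tr_rM|\le\sqrt{2\varrho}\,|w|+\tfrac94\sqrt{\varrho(\varrho+\beta^2)}\le3\sqrt r\,|w| .
\]
Division by $s$ yields \eqref{main}.

\emph{Step 3: $\rank M\le\varrho$.} Now $\Tr_rM=0$ and every $s>0$ is allowed. As $s\to\infty$, the matrix $I-S$ tends to the projector $Q$ onto the range of $M$. Put $w=My+a$, so that $(I-Q)w=(I-Q)(Mg+a)$. In the limit, \eqref{quad} and \eqref{lin} give $|Q\xi|^2\le2\varrho$ and $|\ip{(I-Q)w}\xi|\le|w|\sqrt\varrho/8$. Thus $|\ip w\xi|\le3\sqrt r\,|w|$.
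\end{proof}

Since $\eps=y-g$, the inequalities \eqref{main} are linear constraints on $g$. Any solution of them can serve as corrected data.

\begin{pro}\label{corr}
Let $\cM_i$ be countably many sets of affine maps of $\R^n$, with complexities $\Delta_i$. Let $x_i\ge0$ and $\lambda_i>0$ satisfy $\Lambda=\sum_i\lambda_ie^{-x_i}<\infty$. There is a statistic $z=z(y)\in\R^n$ with the following property. For every $g$ there is a random variable $Z\ge0$ with $\E Z\le2\Lambda$ such that, almost surely,
\[
|\ip w{z-g}|\le C\sigma\sqrt{\Delta_i+x_i+Z/\lambda_i}\;|w|\qquad\text{for all }i\text{ and }w\in\cM_i(y).
\]
\end{pro}

\begin{proof}
For $t\in\{0,\Lambda,2\Lambda,\dots\}$ let $\mathcal C_t$ be the set of $z\in\R^n$ such that
\[
|\ip{My+a}{y-z}-\sigma^2\Tr_rM|\le3\sigma\sqrt r\,|My+a|
\]
for all $i$, all $(M,a)\in\cM_i$ and all integers $r\ge C_0(\Delta_i+x_i+t/\lambda_i)$. These sets are closed, convex and increasing in $t$. Let $z$ be the shortest vector of the first nonempty one, and $z=y$ if there is none. The constraints define closed sets of pairs $(y,z)$, so $z$ is measurable.

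Let $Z$ be the first $t$ with $g\in\mathcal C_t$. On the grid, Theorem \ref{trace} gives $\PP(Z>t)\le\sum_ie^{-x_i-t/\lambda_i}$. Therefore
\[
\E Z\le\Lambda+\int_0^\infty\sum_ie^{-x_i-t/\lambda_i}\,dt=2\Lambda .
\]
Both $z$ and $g$ lie in $\mathcal C_Z$. Subtract their constraints for the smallest admissible $r$.
\end{proof}

We now project the problem onto a space built from the data, as hybrid Krylov methods do \cite{KO}. Let $X=X(y)$ be the $n\times d$ matrix with columns $M_ly+a_l$, $1\le l\le d$, for arbitrary fixed $M_l$ and $a_l$. Let $P=P(y)$ be the orthogonal projector onto its range. The plain projection $Py$ can be a poor estimate of $Pg$: for $X=y$ and $g=0$ its mean square error is $n\sigma^2$.

\begin{thm}\label{proj}
\begin{enumerate}
\item[(a)] There is a statistic $\hat g$ in the range of $X(y)$ such that $\E|\hat g-Pg|^2\le C\sigma^2d\log(ed)$ for every $g\in\R^n$.
\item[(b)] Let instead $y,g,M_l,a_l$ be complex, and let the $\eps_j$ be independent circular complex Gaussian variables with $\E|\eps_j|^2=\sigma^2$. Suppose that $X(y)$ has rank $d$ for some $y$. Put
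\begin{equation}\label{JS}
\hat g=X(X^*X)^{-1}(X^*y-\sigma^2\tau),\qquad\tau_l=\tr\big(M_l^*(I-P)\big).
\end{equation}
Then $\E|\hat g-Pg|^2\le2\sigma^2d$ for every $g\in\mathbb C^n$.
\item[(c)] If the errors are real or complex Gaussian and $X(y)$ has rank $d$ for some $y$, every statistic satisfies $\sup_g\E|\hat g-Pg|^2\ge\sigma^2d$.
\end{enumerate}
\end{thm}

\begin{rem}
By Pythagoras' theorem, (b) says that
\[
\E|\hat g-g|^2\le\E\min_{c\in\mathbb C^d}\Big|\sum_lc_l(M_ly+a_l)-g\Big|^2+2\sigma^2d ,
\]
with the minimum inside the expectation. For $X=y$, formula \eqref{JS} is the James--Stein estimator $(1-(n-1)\sigma^2/|y|^2)y$ \cite{JSt}. Minimizing the unbiased risk estimate over fixed combinations, as in \cite{BL}, gives \eqref{JS} without the factor $I-P$.
\end{rem}

\begin{proof}
(a) Apply Proposition \ref{corr} to the span of the pairs $(M_l,a_l)$, with $x_1=0$ and $\lambda_1=1$. Put $\hat g=Pz$ and take $w=P(z-g)$.

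(b) Assume $\sigma=1$. Let $\partial_j,\bar\partial_j$ be the Wirtinger derivatives in $y_j$, and $X_j=\partial_jX$. Outside a proper complex algebraic set $\mathcal Z$, the matrix $X^*X$ is invertible. There, since $X$ is holomorphic,
\[
\partial_jP=(I-P)X_j(X^*X)^{-1}X^*,\qquad\bar\partial_jP=(\partial_jP)^*,
\]
\begin{equation}\label{kahler}
\|\partial_jP\|_2^2=\tr\big((X^*X)^{-1}X_j^*(I-P)X_j\big)=\partial_j\bar\partial_j\log\det X^*X .
\end{equation}
The $l$th column of $X_j$ is the $j$th column of $M_l$. It follows that
\begin{equation}\label{div}
(\hat g-Pg)_i=\sum_j(\xi_jP_{ij}-\bar\partial_jP_{ij}).
\end{equation}

We first bound the derivatives. For $\eta>0$ let $\phi=\log(\eta+\det X^*X)$. By the Cauchy--Binet formula this is the logarithm of a sum of squared moduli of holomorphic polynomials of degree at most $d$. So $\phi$ is smooth and plurisubharmonic, its derivatives grow at most polynomially, and $\phi(y)\le O(1)+2d\log(1+|y|)$. Circular means of a subharmonic function are convex in the logarithm of the radius, and the law of $\xi$ is invariant under multiplication by $e^{i\vartheta}$. Hence $\chi(t)=\E\phi(g+e^t\xi)$ is convex. As $\chi(t)\le O(1)+2dt$ for $t\ge0$, we get $\chi'(0)\le2d$.

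The Gaussian identities $\E[\xi_j\varphi]=\E\bar\partial_j\varphi$ and $\E[\bar\xi_j\varphi]=\E\partial_j\varphi$ give $\chi'(0)=2\E\sum_j\partial_j\bar\partial_j\phi$. Letting $\eta\to0$, Fatou's lemma and \eqref{kahler} yield
\begin{equation}\label{energy}
\E\sum_j\|\partial_jP\|_2^2\le d .
\end{equation}
The set $\mathcal Z$ has real codimension at least two, so almost every line parallel to a real coordinate axis avoids it. The bounded function $P$ therefore belongs to the Gaussian Sobolev space $W^{1,2}$.

For a smooth compactly supported $u:\mathbb C^n\to\mathbb C^n$ put $\delta u=\sum_j(\xi_ju_j-\bar\partial_ju_j)$. Then $\E[\delta u\,\bar\varphi]=\sum_j\E[u_j\overline{\partial_j\varphi}]$ and $\partial_i\delta u=u_i+\delta\partial_iu$. Two applications of the first identity give the complex form of the second order Stein formula (see \cite{BZ} for the real form):
\[
\E|\delta u|^2=\E|u|^2+\E\sum_{i,j}\partial_ju_i\,\overline{\partial_iu_j}\le\E|u|^2+\E\sum_{i,j}|\partial_ju_i|^2 .
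\]
By density the inequality extends to $W^{1,2}$. Apply it to the rows of $P$ and add. Now \eqref{div}, \eqref{energy} and $\|P\|_2^2=d$ give the bound $2d$.

(c) Give the coordinates of $g$ independent centered Gaussian priors of variance $v$. Almost surely $P$ has rank $d$, and the posterior covariance of $Pg$ is $\sigma^2v(\sigma^2+v)^{-1}P$. The Bayes risk thus tends to $\sigma^2d$ as $v\to\infty$.
\end{proof}

\section{Oracle inequalities for the regularized estimator}

We return to \eqref{model} and to the reconstruction error. For each $j$ in a countable set, let $\cR_j$ be a fixed set of affine maps from $\R^n$ to $F_{m_j}$, with complexity $\Delta_j$. As in \cite{BM}, choose weights $L_j\ge0$ with $\sum_je^{-L_j}\le1$. Put
\[
\pen(j)=C_1\sigma^2\kappa_{m_j}^2(\Delta_j+L_j+\log m_j),\qquad\Sigma=\sum_j\kappa_{m_j}^2e^{-L_j},
\]
where $C_1$ is sufficiently large.

Let $z$ be the corrected data specified in the proof below, and let $f^z=A^\dagger z$. Let $\mathcal D$ be the closed convex hull of the points
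\[
\big(h,\ \|h\|^2+4\pen(j)\big),\qquad h\in\cR_j(y),
\]
taken over all $j$. Define $(\hat f,\hat v)$ as the minimizer over $(u,v)\in\mathcal D$ of
\[
\tfrac12\|u\|^2+\tfrac12v-2\ip u{f^z}.
\]
It exists and is unique, because $\mathcal D$ is finite-dimensional, $v\ge\|u\|^2$ on $\mathcal D$, and the criterion is strictly convex in $u$. This is the $Q$-aggregate of \cite{DRZ}, applied to the corrected data.

\begin{thm}\label{oracle}
For every $f\in F$ there is a random variable $Z\ge0$ with $\E Z\le C\sigma^2\Sigma$ such that the following statements hold almost surely.
\begin{enumerate}
\item[(a)] The aggregate satisfies
\[
\|\hat f-f\|^2\le\inf_j\ \inf_{h\in\cR_j(y)}\big\{\|h-f\|^2+4\pen(j)\big\}+2Z .
\]
\item[(b)] Let $0<\nu<1$, and let $h_i\in\cR_{j_i}(y)$ be any finite list of candidates, which may depend on the data. If $\hat\imath$ minimizes $\|h_i-f^z\|^2+\frac2\nu\pen(j_i)$, then
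\[
(1-\nu)\|h_{\hat\imath}-f\|^2\le\min_i\Big\{(1+\nu)\|h_i-f\|^2+\frac4\nu\pen(j_i)\Big\}+\frac2\nu Z .
\]
\end{enumerate}
\end{thm}

\begin{rem}\label{pred}
For the prediction error, apply the theorem with $F=Y_1=\R^n$, the identity as operator, $Af$ as the unknown, and the families $A\cR_j$. Then $\kappa_1=1$, $\Sigma\le1$ and $\pen(j)=C_1\sigma^2(\Delta_j+L_j)$. No nesting is needed in this case.
\end{rem}

\begin{rem}
To compare a finite list of computed iterates, only the constraints of Proposition \ref{corr} attached to that list are used. They form a finite linear system whose coefficients require singular value decompositions. We make no claim about the cost of computing $\hat f$ for a whole family.
\end{rem}

\begin{proof}
Apply Proposition \ref{corr}, with $g=Af$, to the following families.
\begin{itemize}
\item For each $j$, the union of the sets $W(I-\Pi_{m})\cR_j$ over $m\le m_j$, with $x=L_j$ and $\lambda=\kappa_{m_j}^2$.
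\item For each pair $(j,j')$ with $m_{j'}\le m_j$, the set $W(\Pi_{m_{j'}}\cR_j-\cR_{j'})$, with $x=L_j+L_{j'}$ and $\lambda=\kappa_{m_{j'}}^2$.
\end{itemize}
By Lemma \ref{size} and the convexity of $d\mapsto d\log(ed)$, their complexities are at most $\Delta_j+\log m_j$ and $2(\Delta_j+\Delta_{j'})$. Also $\Lambda\le2\Sigma$. We obtain $z$ and a variable $Z_0$ with $\E Z_0\le4\Sigma$.

Let $h\in\cR_j(y)$ and $h'\in\cR_{j'}(y)$, with $m'=m_{j'}\le m=m_j$. Split $h-h'$ into the orthogonal parts
\[
h_1=(I-\Pi_{m'})h\in F_m,\qquad h_2=\Pi_{m'}h-h'\in F_{m'} .
\]
By \eqref{dual} and the definition of $\kappa_m$,
\begin{align*}
\ip{h_1}{f^z-f}^2&\le C\sigma^2\big[\kappa_m^2(\Delta_j+L_j+\log m)+Z_0\big]\|h_1\|^2,\\
\ip{h_2}{f^z-f}^2&\le C\sigma^2\big[\kappa_{m'}^2(\Delta_j+\Delta_{j'}+L_j+L_{j'})+Z_0\big]\|h_2\|^2 .
\end{align*}
Recall that $\kappa_{m'}\le\kappa_m$. For $C_1$ large and $Z=C_1\sigma^2Z_0$, the Cauchy--Schwarz inequality gives
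\begin{equation}\label{pair}
|\ip{h-h'}{f^z-f}|\le\sqrt{\pen(j)+\pen(j')+Z}\;\|h-h'\| .
\end{equation}
By symmetry this holds for all pairs.

(a) Fix $h\in\cR_j(y)$. By \eqref{pair},
\[
2\ip{h'-h}{f^z-f}\le\tfrac12\|h-h'\|^2+2\pen(j)+2\pen(j')+2Z .
\]
This inequality is affine in the point $(h',\|h'\|^2+4\pen(j'))$, so it extends to $\mathcal D$. In particular,
\[
2\ip{\hat f-h}{f^z-f}\le\tfrac12\|h\|^2-\ip h{\hat f}+\tfrac12\hat v+2\pen(j)+2Z .
\]
The first order condition for the minimizer reads
\[
\tfrac12\hat v\le\ip h{\hat f}-\|\hat f\|^2+2\ip{\hat f-h}{f^z}+\tfrac12\|h\|^2+2\pen(j).
\]
Adding the last two inequalities gives $\|\hat f\|^2-2\ip{\hat f}f\le\|h\|^2-2\ip hf+4\pen(j)+2Z$, which is (a).

(b) By the choice of $\hat\imath$,
\[
\|h_{\hat\imath}-f\|^2\le\|h_i-f\|^2+2\ip{h_{\hat\imath}-h_i}{f^z-f}+\tfrac2\nu\big(\pen(j_i)-\pen(j_{\hat\imath})\big).
\]
By \eqref{pair}, the middle term is at most
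\[
\nu\|h_{\hat\imath}-f\|^2+\nu\|h_i-f\|^2+\tfrac2\nu\big(\pen(j_i)+\pen(j_{\hat\imath})+Z\big),
\]
and (b) follows.
\end{proof}

For projection spaces that are not nested, an explicit penalized criterion still gives leading constant one, but with a remainder of order $\sigma$.

\begin{pro}\label{slow}
Let the maps in $\cR_j$ take values anywhere in the range of $A^*$. Let $x\ge0$ and $r_j=\lceil C_0(\Delta_j+L_j+x)\rceil$. From any finite, possibly data-dependent, list of candidates $h=Ry+a$ with $(R,a)\in\cR_j$, choose $\hat h$ to minimize
\[
\|h\|^2-2\ip{Wh}y+2\sigma^2\Tr_{r_j}(WR)+6\sigma\sqrt{r_j}\,|Wh| .
\]
With probability at least $1-e^{-x}$, every candidate in the list satisfies
\[
\|\hat h-f\|^2\le\|h-f\|^2+12\sigma\sqrt{r_j}\,|Wh| .
\]
\end{pro}

\begin{proof}
We have $\|h-f\|^2-\|f\|^2=\|h\|^2-2\ip{Wh}y+2\ip{Wh}\eps$. By Theorem \ref{trace} for the sets $W\cR_j$ and a union bound, the criterion exceeds this quantity by an amount between $0$ and $12\sigma\sqrt{r_j}|Wh|$.
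\end{proof}

The loss of one power of $\sigma$ cannot be avoided in general.

\begin{pro}\label{counter}
Let $0<\sigma\le1$, $F=\R^2$, $A=\operatorname{diag}(1,\sqrt\sigma)$, and let the errors be Gaussian. Put $f^0=(1,0)$ and $f^1=(1,\sqrt\sigma)$. Every estimator has mean square error at least $\sigma/16$ at $f^0$ or at $f^1$. On the other hand, each of the following linear estimators has operator norm at most $\sqrt2$ and mean square error at most $2\sigma^2$ at the indicated point:
\begin{itemize}
\item at $f^1$, the projection estimator $(\Pi_YA)^\dagger y$ for $Y=\vect\{(1,1)\}$;
\item at $f^0$, the projection estimator for $Y'=\vect\{(1,0)\}$, and also the first Landweber iterate $A^*y$.
\end{itemize}
\end{pro}

\begin{rem}
The pair $Y,Y'$ shows that Theorem \ref{oracle} fails without nesting. Here $|Wh|$ is of order one, so the remainder in Proposition \ref{slow} has the right order. The nested pair $Y\subset\R^2$ shows that $\kappa_m$ cannot be replaced by the norm of the regularizing operator when the level is also to be chosen.
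\end{rem}

\begin{proof}
The three estimators are $(y_1+y_2)f^1/(1+\sigma)$, $(y_1,0)$ and $(y_1,\sqrt\sigma\,y_2)$. Each is unbiased at the indicated point and has Hilbert--Schmidt norm at most $\sqrt2$. Since $|Af^0-Af^1|=\sigma$, every test between $f^0$ and $f^1$ errs with probability at least $\PP(N(0,1)>1/2)>1/4$ at one of them. Since $\|f^0-f^1\|^2=\sigma$, an error of the minimum distance test implies a squared loss of at least $\sigma/4$.
\end{proof}

\section{Regularization by iterative methods}

It remains to count the scalars that an iterative method computes from the data. Recall that $\ell_m=\log(m\kappa_m/\kappa_1)$.

\subsection{Krylov methods}
For arbitrary fixed linear maps $B_m:\R^n\to F_m$ let
\[
\cK_{m,k}(y)=\vect\{(B_mA)^iB_my:0\le i<k\}.
\]
For $B_m=A_m^*$ this space contains the $k$th iterate, started from zero, of every process with residual polynomial $\prod_{i\le k}(1-\lambda/\tau_{ik})$, however the roots depend on $y$. These are the nonlinear processes of \cite{FL}. They include steepest descent and conjugate gradients. Other choices of $B_m$ cover preconditioned methods and GMRES.

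\begin{cor}\label{krylov}
There is an estimator $\hat f$ that satisfies \eqref{intro2} for every $f\in F$. For each fixed $m$ there is also an estimator $\hat g$ of $Af$ with
\[
\E|\hat g-Af|^2\le\E\inf_{k\ge1}\big\{\dist^2(Af,A\cK_{m,k}(y))+C\sigma^2k\log(ek)\big\}\qquad\text{for every }f\in F .
\]
\end{cor}

\begin{proof}
The span of the maps $(B_mA)^iB_m$, $i<k$, has size $(k,0)$. Use Theorem \ref{oracle}(a) with
\[
L_{m,k}=\log\big(m(m+1)k(k+1)\big)+2\log(\kappa_m/\kappa_1),
\]
so that $\Sigma\le\kappa_1^2$. For the second statement use Remark \ref{pred} with $L_k=\log(k(k+1))$.
\end{proof}

Theorem \ref{oracle}(b) gives the corresponding bound for a rule that returns one of the computed iterates. We next check that the remainder is of lower order for mildly ill-posed problems, under the source conditions used in \cite{FL}.

\begin{cor}
Let $B_m=A_m^*$, $p>0$ and $0<\sigma<1$. Suppose that $\|A\|\le c_0$ and that, for $1\le m\le\bar m$,
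\[
\dim Y_m=2^m,\qquad\|(I-\Pi_{Y_m})A\|\le c_02^{-mp},\qquad\|A_m^\dagger\|\le c_02^{mp},
\]
where $2^{\bar m}\ge\sigma^{-2/(2p+1)}$. Let $f=(A^*A)^\mu\omega$ with $\|\omega\|\le1$ and $0<\mu\le1/2$, and put $D=\sigma^{-2/(4\mu p+2p+1)}$. Then there is a deterministic pair $(m,k)$ with $\E\dist^2(f,\cK_{m,k}(y))\le CD^{-4\mu p}$ and
\[
\E\|\hat f-f\|^2\le\E\dist^2(f,\cK_{m,k}(y))+CD^{-4\mu p}\,\frac{\log^2(eD)}{D^{1/(p+1)}} .
\]
Here $C$ depends only on $b,p,c_0$. In particular, $\hat f$ attains the rate $\sigma^{8\mu p/(4\mu p+2p+1)}$ without knowledge of $\mu$.
\end{cor}

\begin{proof}
Take $m=\lceil\log_2D\rceil$. We have $(I-\Pi_m)A^*=(I-\Pi_m)A^*(I-\Pi_{Y_m})$, so $\|A(I-\Pi_m)\|\le c_02^{-mp}$. The inequality $\|(A^*A)^\mu u\|\le|Au|^{2\mu}\|u\|^{1-2\mu}$ then gives $\|(I-\Pi_m)f\|\le CD^{-2\mu p}$. Since $A_m^\dagger y=\Pi_mf+A_m^\dagger\eps$,
\[
\E\|A_m^\dagger y-f\|^2\le CD^{-4\mu p}+C\sigma^2D^{2p+1}\le CD^{-4\mu p}.
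\]

We approximate $A_m^\dagger y$ by the classical combination of deflation and Chebyshev polynomials. Let $i=\lceil mp/(p+1)\rceil$. Apart from the $2^i$ largest, the nonzero eigenvalues $\lambda_j$ of $A_m^*A_m$ lie in $[c_0^{-2}2^{-2mp},c_0^22^{-2ip}]$. A rescaled Chebyshev polynomial of degree $C2^{(m-i)p}\log(eD)$ equals $1$ at the origin and is bounded by $D^{-p}$ on this interval. Multiply it by the factors $1-\lambda/\lambda_j$ of the excluded eigenvalues; these factors lie in $[0,1]$ at the remaining ones.

The result is a polynomial $q$ of degree at most $k$, where $k\le CD^{p/(p+1)}\log(eD)$. It satisfies $q(0)=1$, and $|q|\le D^{-p}$ on the nonzero spectrum. Thus $h=(I-q(A_m^*A_m))A_m^\dagger y$ belongs to $\cK_{m,k}(y)$ and $\|h-A_m^\dagger y\|\le D^{-p}\|A_m^\dagger y\|$. As $\mu\le1/2$, this proves the first bound. The second follows from \eqref{intro2}, because $\sigma^2\kappa_m^2\le CD^{-4\mu p-1}$ and $\ell_m\le C\log(eD)$.
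\end{proof}

\subsection{General nonlinear multistep processes}
Let $m(1)\le m(2)\le\cdots$ be fixed levels, let $B_k:\R^n\to F_{m(k+1)}$ be fixed linear maps, and fix $f_{-1}=f_0\in F_{m(1)}$. Consider
\begin{equation}\label{process}
f_{k+1}=f_k+\alpha_kB_k(y-Af_k)+\beta_k(f_k-f_{k-1}),\qquad k\ge0,
\end{equation}
with arbitrary real $\alpha_k,\beta_k$. The steps need not commute. Examples are cyclic block Kaczmarz methods with line search and momentum, and conjugate gradients continued on successively finer levels.

\begin{cor}\label{multi}
There is an estimator such that, for every $f\in F$,
\[
\E\|\hat f-f\|^2\le\E\inf_{k\ge1}\Big\{\inf_{\alpha,\beta}\|f_k-f\|^2+C\sigma^2\kappa_{m(k)}^2\big(k\log(ek)+\ell_{m(k)}\big)\Big\}+C\sigma^2\kappa_1^2 .
\]
\end{cor}

\begin{proof}
For fixed coefficients $f_k=Ry+a$. By induction, $(R,a)$ has degree at most one in each of the $2k$ scalars $\alpha_i,\beta_i$, $i<k$. The family therefore has size $(2k,0)$. Apply Theorem \ref{oracle}(a) with $L_k=\log(k(k+1))+2\log(\kappa_{m(k)}/\kappa_1)$.
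\end{proof}

One might expect $k$ step sizes to cost only $k$ degrees of freedom. The last result shows that the additional logarithm is needed in order to compete with the best step sizes.

\begin{thm}\label{lowerbound}
Let $k\ge300$ and $\sigma>0$, and let the errors be Gaussian. There exist an operator $A$ on $F=Y_1=\R^n$, $n=2^{k+1}$, with $\kappa_1=1$, a process \eqref{process} with all $\beta_i=0$, and a finite set $\mathcal F\subset F$ such that
\[
\max_{f\in\mathcal F}\ \inf_\alpha\E\|f_{k+1}-f\|^2\le\sigma^2,\qquad\inf_{\hat f}\ \max_{f\in\mathcal F}\E\|\hat f-f\|^2\ge c\,\sigma^2k\log k .
\]
The second infimum is over all estimators, and $c>0$ is absolute.
\end{thm}

\begin{proof}
Let $V=(\R^2)^{\otimes k}$ and $v(\vartheta)=\bigotimes_{i=1}^k(\cos\vartheta_i,\sin\vartheta_i)$. Let $\Theta$ be a maximal $1$-separated subset of $[0,1]^k$, with $K$ elements. The unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$, so $\log K\ge\frac14k\log k$. For distinct $\vartheta,\vartheta'\in\Theta$,
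\[
\ip{v(\vartheta)}{v(\vartheta')}=\prod_i\cos(\vartheta_i-\vartheta_i')\le e^{-|\vartheta-\vartheta'|^2/2}\le e^{-1/2}.
\]
Put $F=V\oplus V$ and $A(u,u')=(Lu,u')$ with $L\ge1$, so that $\kappa_1=1$. Let
\[
\mathcal F=\{(0,a\,v(\vartheta)):\vartheta\in\Theta\},\qquad a^2=\tfrac12\sigma^2\log K .
\]
Each law of $y$ is at Kullback--Leibler divergence $\frac14\log K$ from pure noise. By Fano's inequality \cite{Tsy}, every test of $\vartheta$ has average error probability at least $\frac34-\log2/\log K\ge\frac12$. Distinct signals are at squared distance at least $2a^2(1-e^{-1/2})$. This proves the lower bound.

Let $J_i$ act as $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ on the $i$th factor of $V$. Put $f_0=(2^{-k-1}\sigma v(0),0)$ and
\[
B_{i-1}(u,u')=(-L^{-1}J_iu,0)\quad(1\le i\le k),\qquad B_k(u,u')=(0,-L^{-1}u).
\]
Write $y=(y',y'')$; for signals in $\mathcal F$, the block $y'$ is pure noise. Given $\vartheta$, take $\alpha_{i-1}=\tan\vartheta_i$. If $y'=0$, then $f_k=(t\,v(\vartheta),0)$ with $t=2^{-k-1}\sigma/\prod_i\cos\vartheta_i\le\sigma/2$. With $\alpha_k=a/t$ we get $f_{k+1}=(t\,v(\vartheta),a\,v(\vartheta))$, whose squared error is at most $\sigma^2/4$. For general $y'$, the iterate changes by a linear function of $y'/L$ whose coefficients do not depend on $L$. A sufficiently large $L$ gives the upper bound.
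\end{proof}

\end{document}
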